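# Ridgeless Stein Transport: Interpolation Changes the Objective and Reduces Its Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Stein transport fits a kernel vector field to conditional Stein equations whose right-hand sides are noise-free. We ask what happens when these equations are solved exactly, without a ridge. For a range of Matérn kernels in every fixed dimension $d\ge3$, we prove that the minimum-norm solution converges to a deterministic field. The limit is the same for every fixed bandwidth and for all sufficiently small ridges. It minimises a functional different from the conditional Stein risk, in which the noised data density is raised to a power set by the kernel. In high dimension, this change of objective is an improvement. For product targets, the Stein residual of the limit is bounded on a typical set uniformly in $d$, whereas that of the exact risk minimiser grows like $\sqrt d$. For isotropic Gaussian targets, the squared Wasserstein error of the sampler, stopped at a fixed positive time, drops from order $d$ to a constant.

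## 1 Introduction

Stein transport (Nüsken, 2024) moves samples along a prescribed path of densities by solving a Stein equation in a reproducing kernel Hilbert space (RKHS). Chazal et al. (2026) turn it into a generative model. They replace the inaccessible Stein equation of an Ornstein–Uhlenbeck (OU) path by one conditional equation per data point, and fit these equations by kernel ridge regression. The resulting conditional risk, related to the divergence loss of Huang et al. (2025), is only an upper bound on the risk of interest. In exchange, its regression targets are deterministic functions of the inputs.

Noise-free targets invite interpolation. *What does Stein transport learn when the ridge is removed?* The excess-risk bound of Chazal et al. (2026, Theorem 5.6) contains the term $\log(1/\lambda)/(\lambda n)$, so it gives no information once the ridge $\lambda$ falls below $1/n$.

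Work on overfitting suggests two answers. Interpolation might be benign and approach the risk minimiser, as it can in linear regression (Bartlett et al., 2020). Alternatively, it might retain a persistent error, as Sobolev interpolation of noisy labels does in fixed dimension (Rakhlin and Zhai, 2019; Buchholz, 2022; Karhadkar et al., 2026). The closest result is due to Wong et al. (2024), who show that observing a function through a differential operator can make interpolation benign in fixed dimension. Their operator is deterministic and commutes with the kernel's integral operator. A zero ridge can also be optimal in high-dimensional linear models (Kobak et al., 2020), where the goal is still the population least-squares solution.

The conditional Stein operator has a random coefficient, and we find a third behaviour. The fluctuations of the interpolant vanish, but it converges to the minimiser of another objective. That field can be a much better transport than the minimiser of the training risk.

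**Contributions.**

- We identify the limit of the ridgeless estimator and the exact growth of its norm (Theorem 3.3). The limit involves one constant from a Poisson cell problem, which we bound from below with no further dependence on dimension.
- For product targets, we show that interpolation reduces the Stein residual of the limiting field on a typical set from order $\sqrt d$ to $O(1)$ (Theorem 4.1).
- For isotropic Gaussian targets, we prove a dimension-free error bound for the generated law. The exact minimiser of the conditional risk has squared error linear in $d$ (Theorem 4.2).

Section 2 recalls the method, Section 3 gives the limit, and Section 4 compares the two fields. Proofs are in the appendices.

**Notation.** We write $\nabla^i f$ for the full tensor of $i$-th derivatives and $W_2$ for the quadratic Wasserstein distance. Constants $c,C>0$ may change from line to line. They may depend on $d$, except in Section 4 and Appendix D.

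## 2 Background: conditional Stein regression

**The regression problem.** Fix a time $t>0$ and a diffusion parameter $\alpha\ge0$. Let $X_\star\sim\pi_\star$ and $\varepsilon\sim\mathcal N(0,I_d)$ be independent, and set
$$X=e^{-t}X_\star+\sigma_t\varepsilon,\qquad \sigma_t^2=1-e^{-2t},\qquad b=-\varepsilon/\sigma_t .$$
The law $\pi_t$ of $X$ has a smooth, bounded, positive density $p$. All conditional moments of $b$ given $X=x$ are smooth in $x$, and $\mathbb E[b\mid X=x]=\nabla\log p(x)$. After eliminating $X_\star$, the conditional Stein operator and target of Chazal et al. (2026) read
$$S^cv=\nabla\cdot v(X)+b\cdot v(X),\qquad \Psi=-X\cdot b-d+(1+\alpha)\big(d/\sigma_t^2-|b|^2\big).\tag{1}$$
Given $n$ independent copies, indexed by $j$, and an RKHS $\mathcal H$, their estimator is
$$\hat v_{n,\lambda}=\operatorname*{argmin}_{v\in\mathcal H^d}\ \widehat R(v)+\lambda\|v\|^2_{\mathcal H^d},\qquad \widehat R(v)=\frac1n\sum_{j=1}^n(S^c_jv-\Psi_j)^2 .\tag{2}$$
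We define $\hat v_{n,0}$ as the field of minimum norm with $\widehat R(v)=0$. Given fields $(v_t)$, samples are generated by discretising
$$\mathrm dY_s=-v_{T-s}(Y_s)\,\mathrm ds+\sqrt{2\alpha}\,\mathrm dB_s .\tag{3}$$

**Two risks.** Let $Sv=p^{-1}\nabla\cdot(pv)$ and $v^\star=-x-(1+\alpha)\nabla\log p$. Define
$$\mu_v(x)=\mathbb E[S^cv-\Psi\mid X=x]=S(v-v^\star)(x),\qquad \varsigma_v(x)=\operatorname{Var}(S^cv-\Psi\mid X=x).$$
We call $\mu_v$ the *Stein residual*. The equation $\mu_v=0$ is the Fokker–Planck equation for (3) to follow the reversed OU path. The marginal Stein risk is $\int p\,\mu_v^2$, while the population version of $\widehat R$ is
$$R^c(v)=\int p\,(\varsigma_v+\mu_v^2)\,\mathrm dx .\tag{4}$$
The extra variance term is the one familiar from Bellman residual minimisation (Baird, 1995). It is a quadratic function of $v(x)$ with leading matrix
$$\Gamma(x)=\operatorname{Cov}(b\mid X=x)=\sigma_t^{-2}I+\nabla^2\log p(x).$$

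## 3 The limit of the interpolating field

We work under two assumptions.

**Assumption 3.1** (Kernel)**.** We have $d\ge3$, and $r$ is an integer with $d/2<r<d$. The space $\mathcal H$ is $H^{r+1}(\mathbb R^d)$, with norm $\|(\varkappa-\Delta)^{(r+1)/2}f\|_{L^2}$ for a fixed $\varkappa>0$. We write
$$q=2r/d\in(1,2).$$

This is the RKHS of a Matérn kernel with bandwidth $\varkappa^{-1/2}$. It meets the kernel assumptions of Chazal et al. (2026).

**Assumption 3.2** (Target)**.** The law $\pi_\star$ has a finite second moment, is not supported on a hyperplane, and satisfies $\int p^{2-q}\|\Gamma^{-1}\|\,\mathrm dx<\infty$.

The hyperplane condition makes $\Gamma$ positive definite. The integral is finite for finite mixtures of nondegenerate Gaussians, where $\Gamma\succeq cI$ by the law of total variance. It is also finite for compactly supported targets. There the law of $X_\star$ given $X=x$ has density at least $e^{-C(1+|x|)}$ with respect to $\pi_\star$, while $p$ has Gaussian tails.

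**Theorem 3.3** (Ridgeless limit)**.** *Suppose Assumptions 3.1 and 3.2 hold. There are finite constants $c_1>0$ and*
$$\theta\ge(2-q)/70,$$
*depending only on $d$ and $r$, with the following property. The functional*
$$F(v)=\int p^{\,q}\,\big(\varsigma_v+\theta\mu_v^2\big)\,\mathrm dx\tag{5}$$
*has a unique minimiser $v^\circ$ among fields with $v,\nabla\cdot v\in L^2_{\rm loc}$. For every $q'>q$ and every cube $B$,*
$$\sup_{0\le\lambda\le n^{-q'}}\|\hat v_{n,\lambda}-v^\circ\|_{L^2(B)}\longrightarrow0\quad\text{in probability.}$$
*Moreover, $n^{-q}\|\hat v_{n,0}\|^2_{\mathcal H^d}\to c_1F(v^\circ)$ in mean.*

The limit depends on neither the bandwidth nor the ridge in this range. This is an exact asymptotic form of robustness to these two hyperparameters.

**Why the objective changes.** The following description is informal; the proof is in Appendices A–C. Near $x$, sample points are about $(np(x))^{-1/d}$ apart. The interpolant meets its constraints through oscillations at this scale. They change $\nabla\cdot v$ by order one but have vanishing amplitude in $v$, which is why the field converges. Their squared norm per unit volume is $(np)^q$ times a quadratic form in the residuals they absorb, and the mean and the variance of those residuals carry different coefficients. Minimising the norm therefore minimises (5).

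The sampler only evaluates the field, so the convergence passes to its output.

**Corollary 3.4.** *Let $\alpha>0$. Fix a Gaussian initial law and a finite time grid on which the assumptions hold. Conditionally on the training data, the Euler–Maruyama scheme for (3) with the ridgeless estimators converges to the scheme with the fields $v^\circ_t$, in total variation and in probability.*

*Proof.* Couple the two chains step by step. Their total variation distance is at most a finite sum of terms $\int\min\{1,C|\hat v_{n,0}-v^\circ|\}\,\mathrm d\nu_i$, where the $\nu_i$ are the marginals of the limiting chain. Each $\nu_i$ is a fixed law with a bounded density, so Theorem 3.3 applies. □

## 4 Theoretical guarantees in high dimension

We compare $v^\circ$ with the minimiser $v^c$ of $R^c$, which is the case $q=\theta=1$ of (5). By Lemma A.2, any estimator with vanishing excess conditional risk converges to $v^c$ in $L^2_{\rm loc}$. This includes the estimators of Chazal et al. (2026, Corollary 5.7).

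In this section we take $r=\lfloor3d/4\rfloor$. Then
$$q\in[6/5,3/2],\qquad \theta\ge1/140,\qquad \theta(q-1)\ge1/440.\tag{6}$$

**Product targets.** The first result covers Gaussians, multimodal products, and discrete laws such as the uniform law on $\{\pm1\}^d$.

**Theorem 4.1** (Dimension-free residual)**.** *Let $\pi_\star=\nu^{\otimes d}$, where $\nu$ is not a point mass and is the convolution of a compactly supported law with a possibly degenerate Gaussian. There are constants $c,C>0$, depending only on $\nu,t,\alpha$, such that the following hold.*

***(a)*** *For every $d\ge3$ and $\eta\in(0,1)$, there is a set $\mathcal T$ with $\pi_t(\mathcal T)\ge1-\eta$ and*
$$\int_{\mathcal T}|\mu_{v^\circ}|\,\mathrm d\pi_t\le C\sqrt{\log(2/\eta)}.$$

***(b)*** *For all large $d$ and every set $\mathcal T$ with $\pi_t(\mathcal T)\ge1/2$,*
$$\int_{\mathcal T}|\mu_{v^c}|\,\mathrm d\pi_t\ge c\sqrt d .$$

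The proof represents the signed measure $\mu\,\mathrm d\pi_t$ as a fixed source of size $\sqrt d$, carried for an exponential time by a diffusion with invariant density proportional to $p^{2-q}$. For $q=1$, this diffusion preserves $\pi_t$. For $q>1$, it has a higher temperature than $\pi_t$ and leaves the typical set in time of order $d^{-1/2}$.

**Generated samples.** For isotropic Gaussians, we can follow the gain through the whole dynamics.

**Theorem 4.2** (Dimension-free sampling error)**.** *Let $\pi_\star=\mathcal N(0,aI_d)$ with $a>0$, let $\alpha\ge0$ and $0<t<T$, and put $\tau_t=ae^{-2t}+\sigma_t^2$. Start (3) from $\pi_T$, and let $\rho_t^\circ$ and $\rho_t^c$ be the laws of $Y_{T-t}$ under the fields $v^\circ$ and $v^c$. For every $d\ge3$,*
$$W_2^2(\rho^\circ_t,\pi_t)\le\tau_t\Big(4+440(1+\alpha)\log\frac{\tau_t}{\sigma_t^2}\Big),\qquad W_2^2(\rho_t^c,\pi_t)=c\,d,$$
*where $c>0$ depends only on $a,\alpha,t,T$.*

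In particular, stopping at $t=1/d$ gives $W_2^2(\rho_t^\circ,\pi_\star)=O(\log d)$. For large $d$, the conditional risk therefore ranks the two fields in the opposite order to their sampling error.

**Limitations and outlook.** The limit $n\to\infty$ is taken first, and we give no rate. The required sample size may be very large in high dimension. We therefore do not claim to explain the experiments of Chazal et al. (2026), which use small samples and analytic kernels. The bias of $v^\circ$ is shown to be bounded, not to vanish. Other smoothness ranges, the vectorised estimator, and sampling bounds beyond isotropic Gaussians remain open.

## A The limiting variational problem

In this appendix $\theta>0$ is arbitrary. We also allow $q=1$, for which the integral in Assumption 3.2 remains finite because $p$ is bounded. Define
$$\mathcal L\phi=p^{q-2}\,\nabla\cdot\big(p^{2-q}\Gamma^{-1}\nabla\phi\big).$$
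We say that $\phi\in H^1_{\rm loc}$ has *finite energy* if $\int p^{2-q}\nabla\phi^\top\Gamma^{-1}\nabla\phi<\infty$.

**Lemma A.1.** *The only weak solution of $\phi=\theta\mathcal L\phi$ with finite energy is $\phi=0$.*

*Proof.* Test the equation with $\chi_R\tanh\phi$, where $\chi_R\uparrow1$ are cutoffs with $|\nabla\chi_R|\le C/R$. Dropping a nonnegative term gives
$$\int p^{2-q}\chi_R\,\phi\tanh\phi\le\theta\int p^{2-q}\,|\nabla\phi^\top\Gamma^{-1}\nabla\chi_R|.$$
The right-hand side is $O(1/R)$ by Cauchy–Schwarz and Assumption 3.2. □

Let $\mathcal V$ be the Hilbert space of fields with $v,\nabla\cdot v\in L^2_{\rm loc}$ and
$$\|v\|_{\mathcal V}^2=\int p^q\big(v^\top\Gamma v+\theta(Sv)^2\big)<\infty.$$

**Lemma A.2.** *The functional $F$ is finite exactly on $\mathcal V$. It has a unique minimiser $v^\circ$, and $F(v)-F(v^\circ)=\|v-v^\circ\|_{\mathcal V}^2$. The space $C_c^\infty$ is dense in $\mathcal V$.*

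*Proof.* We have $F(0)\le C\,\mathbb E\Psi^2<\infty$. The triangle inequality gives $|F(v)^{1/2}-\|v\|_{\mathcal V}|\le F(0)^{1/2}$. Hence $F$ is a continuous quadratic on $\mathcal V$ with leading part $\|v\|_{\mathcal V}^2$, which proves the claims about $F$.

Suppose $v$ is orthogonal to $C_c^\infty$, and put $\phi=p^{q-1}Sv$. Orthogonality says that $\theta\nabla\phi=p^{q-1}\Gamma v$. Thus $\phi$ has finite energy and $\theta\mathcal L\phi=p^{q-2}\nabla\cdot(pv)=\phi$. By Lemma A.1, $\phi=0$, and so $v=0$. □

## B The cell problem

We obtain the constants from superadditive energies on cubes, as is standard in stochastic homogenisation (Dal Maso and Modica, 1986).

### B.1 Deterministic estimates

Let $Q$ be a cube of side $L$. Write $\langle\cdot\rangle$ for the average over $Q$, and $\mathcal E(f)=\langle|\nabla^rf|^2\rangle$. For a finite set $\omega\subset Q$, define a matrix $A$ and a number $V$ by
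$$y^\top Ay=\inf\{\mathcal E(f):f|_\omega=y\},\qquad V=\sup\{2\langle f\rangle-\mathcal E(f):f|_\omega=0\},$$
with $f\in H^r(Q)$. Let $V^0$ be the same supremum over $H_0^r(Q)$. Then $V^0\le V$, and $V^0\le CL^{2r}$ by the Poincaré inequality.

Let $\delta_j$ be the distance from the $j$-th point to its nearest neighbour, capped at $1$, and put $W_j=\delta_j^{d-2r}$. Interpolating with disjoint bumps of radii $\delta_j/2$ gives
$$A\preceq CL^{-d}\operatorname{diag}(W_j).\tag{7}$$

We use the following sampling inequality (Arcangéli et al., 2007, Theorem 4.1, rescaled). There are $\eta_0,C>0$, depending only on $d$ and $r$, such that if every point of $Q$ is within $\eta\le\eta_0L$ of $\omega$, then
$$\|\nabla^if\|_{L^2(Q)}\le C\big(\eta^{r-i}\|\nabla^rf\|_{L^2(Q)}+\eta^{d/2-i}\|f\|_{\ell^2(\omega)}\big),\qquad 0\le i<r.$$

Call $\omega$ *regular* if it is $L^{-3}$-separated and every point of $Q$ is within $L^{1/(8r)}$ of it. For the rest of this subsection, $L$ is large and $\omega$ is regular. Put $N(f)^2=\mathcal E(f)+L^{-d}\|f\|^2_{\ell^2(\omega)}$. Then
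$$\langle|\nabla^if|^2\rangle^{1/2}\le CL^{1/8}N(f),\qquad i<r.\tag{8}$$
Fix $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $|\nabla^i\chi|\le CL^{-i/2}$, equal to $1$ at distance at least $L^{1/2}$ from $\partial Q$. By (8), the Leibniz rule and Cauchy–Schwarz,
$$\mathcal E(\chi f)^{1/2}\le\mathcal E(f)^{1/2}+CL^{-1/8}N(f),\qquad\langle(1-\chi)|f|\rangle\le CL^{-1/8}N(f).\tag{9}$$

By (8), the problems defining $A$ and $V$ have unique optimisers $Iy$ and $G$. The map $I$ is linear, so $\langle Iy\rangle=w\cdot y$ for some vector $w$. Also,
$$V=\langle G\rangle=\mathcal E(G)\le CL^{1/4}.$$
Separation, (7), (8) and the Sobolev embedding bound $|\omega|$, $\|A\|$, $|w|$, and the $H^r$ and $L^\infty$ norms of $I$ and $G$, by $L^C$.

Finally, $Iy$ is $\mathcal E$-orthogonal to every function vanishing on $\omega$. Therefore, whenever $f|_\omega=y$ and $g\in\mathbb R$,
$$\mathcal E(f)\ge y^\top Ay+2g\big(\langle f\rangle-w\cdot y\big)-g^2V.\tag{10}$$

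### B.2 Poisson configurations

**Lemma B.1.** *Let $\omega$ be a Poisson process of intensity $\rho$ on $Q$. There are $c_1,c_2\in(0,\infty)$ such that, as $L\to\infty$,*
$$\mathbb E[\operatorname{tr}A;\ \omega\text{ regular}]\to c_1\rho^q,\qquad\mathbb E[V;\ \omega\text{ regular}]\to c_2\rho^{-q},$$
*locally uniformly in $\rho>0$. The constant $\theta:=1/(c_1c_2)$ satisfies $\theta\ge(2-q)/70$.*

*Proof.* **Step 1: existence.** The quantities $L^d\operatorname{tr}A$ and $L^dV^0$ are nonnegative and superadditive over disjoint subcubes. For $\rho=1$, the means of $\operatorname{tr}A$ and $V^0$ therefore converge to their suprema $c_1$ and $c_2$. Both are positive: $V^0>0$ always, and $A\ne0$ once $|\omega|$ exceeds the dimension of the polynomials of degree less than $r$. Steps 2 and 3 show that both are finite. Dilation by $\rho^{1/d}$ gives the factors $\rho^{\pm q}$ and the uniformity.

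Counting close pairs and empty subcubes shows that $\omega$ is irregular with probability $O(L^{-2d})$. This event contributes $o(1)$ to $\mathbb EV^0$, since $r<d$. For a typical point, $\mathbb P(\delta_j<u)\le Cu^d$, so $W_j$ is integrable, again since $r<d$. Truncating the $W_j$ shows that $L^{-d}\sum_jW_j$ is uniformly integrable. By (7), the irregular event also contributes $o(1)$ to $\mathbb E\operatorname{tr}A$.

On the regular event, testing $V^0$ with $\chi G$ and using (9) gives $V-CL^{-1/8}(1+V)\le V^0\le V$. Both limits follow.

For the remaining steps, take $\rho=1$. Let $u(k)$ be $(2\pi)^{-d}$ times the volume of the ball of radius $|k|$. Then $u$ maps $\mathrm dk/(2\pi)^d$ to Lebesgue measure on $(0,\infty)$, and $|k|^{2r}=\beta u^q$ for a constant $\beta$.

**Step 2: bound on $c_1$.** For $M\ge1$, let $K_M$ be the Gram matrix on $\omega$ of the kernel with Fourier transform $u^{-q}\mathbf 1_{u\ge M}$. Interpolating with the kernel for $M=1$ gives $A\preceq\beta L^{-d}K_1^{-1}$. Also $K_1\succeq K_M$.

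The diagonal entries of $K_M$ equal $D_M=M^{1-q}/(q-1)$. By Plancherel, the expected sum of its squared off-diagonal entries is at most $L^dM^{1-2q}/(2q-1)$. The expected number of eigenvalues of $K_1$ below $D_M/2$ is therefore at most
$$\frac{4(q-1)^2}{2q-1}\,\frac{L^d}M\le\frac{4L^d}{3M}.$$
Integrating this count gives
$$c_1\le\beta\Big(\frac2{D_1}+\int_1^\infty\frac4{3M}\,\mathrm d\frac2{D_M}\Big)=\beta\Big(2(q-1)+\frac{8(q-1)^2}{3(2-q)}\Big)\le\frac{3\beta(q-1)}{2-q}.$$

**Step 3: bound on $c_2$.** We use a differential inequality whose equality case is a learning-curve approximation of Sollich and Halees (2002).

Fix $\epsilon>0$. On the torus of side $L$, equip $H^r$ with the squared norm $\int(|\nabla^rf|^2+\epsilon f^2)$. Let $P$ be the reproducing kernel of the subspace vanishing on a Poisson process of intensity $\rho\in[0,1]$. For the $L^2$-normalised Fourier modes $\phi_k$, put
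$$e_k(\rho)=\mathbb E(\phi_k,P\phi_k)_{L^2},\qquad s(\rho)=L^{-d}\sum_ke_k=L^{-d}\,\mathbb E\!\int P(x,x)\,\mathrm dx .$$
Adding a point $x$ subtracts $P(\cdot,x)P(x,\cdot)/P(x,x)$ from $P$. The derivative in $\rho$ of the mean of a bounded Poisson functional is the integrated mean effect of adding a point (Last and Penrose, 2017, Chapter 19). By Cauchy–Schwarz,
$$-e_k'=\mathbb E\int\frac{|P\phi_k(x)|^2}{P(x,x)}\,\mathrm dx\ge\frac{e_k^2}{s}.$$
Hence $e_k\le(|k|^{2r}+z)^{-1}$, where $z(\rho)=\epsilon+\int_0^\rho s^{-1}$. Since $sz'=1$,
$$1\le\int_\epsilon^{z(1)}L^{-d}\sum_k\frac1{|k|^{2r}+z}\,\mathrm dz .$$
As $L\to\infty$, the integrand converges boundedly to
$$\int_0^\infty\frac{\mathrm du}{\beta u^q+z}\le\frac q{q-1}\,\beta^{-1/q}z^{1/q-1}.$$
It follows that $\limsup_Le_0(1)\le\limsup_L1/z(1)\le\beta^{-1}(q^2/(q-1))^q$.

Let $V^{0,\epsilon}$ be $V^0$ with $\mathcal E(f)+\epsilon\langle f^2\rangle$ in place of $\mathcal E(f)$. Functions in $H_0^r(Q)$ extend periodically, so $\mathbb EV^{0,\epsilon}\le e_0(1)$. By superadditivity, the limiting bound holds for $\mathbb EV^{0,\epsilon}$ at every $L$. Letting $\epsilon\downarrow0$ gives
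$$c_2\le\beta^{-1}\Big(\frac{q^2}{q-1}\Big)^q\le\frac{16e^{1/e}}{\beta(q-1)}.$$
Thus $c_1c_2\le48e^{1/e}/(2-q)<70/(2-q)$. □

## C Proof of Theorem 3.3

Take $c_1,c_2,\theta$ from Lemma B.1. Put $h=n^{-1/d}$, so that $h^{2r}=n^{-q}$, and let $M_n=h^{2r}\|\hat v_{n,0}\|^2_{\mathcal H^d}$. A *cell* is a cube $Q$ of side $Lh$, with centre $x_Q$. We apply Appendix B to cells after dilating by $1/h$, so that $|Q|\mathcal E(f)=h^{2r}\int_Q|\nabla^rf|^2$.

We first construct interpolants of small norm. We then prove a matching lower bound and deduce convergence.

### C.1 Upper bound

**Proposition C.1.** $\limsup_n\mathbb EM_n\le c_1F(v^\circ)$.

*Proof.* By Lemma A.2, it suffices to prove the bound with any $u\in C_c^\infty$ in place of $v^\circ$.

**Step 1: removing residuals.** Define $\delta_j$ and $W_j$ from the whole dilated sample. Since $p$ is bounded and $r<d$, there is $\gamma>1$ with $\mathbb E[W_j^\gamma\mid X_j,b_j]\le C$. Let
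$$\Phi_j(x)=\frac{x-X_j}{d}\,\varphi\Big(\frac{x-X_j}{h\delta_j}\Big),$$
where $\varphi$ is smooth, equals $1$ near $0$, and is supported in the open ball of radius $1/2$. These fields have disjoint supports and satisfy $S_i^c\Phi_j=\mathbf 1_{i=j}$. By scaling,
$$h^{2r}\Big\|\sum_jy_j\Phi_j\Big\|_{\mathcal H^d}^2\le\frac Cn\sum_jW_jy_j^2.\tag{11}$$

**Step 2: an oscillating divergence.** Write $e_j=\Psi_j-S_j^cu=\xi_j-\mu_u(X_j)$. Given the locations, the $\xi_j$ are independent and centred, with variances $\varsigma_u(X_j)$.

Fix $\zeta\in C_c^\infty$ with $0\le\zeta\le1$, fix a large $L$, and tile space by cells. On each cell that meets the support of $\zeta$ and has a regular configuration, put
$$f_Q=\chi\,(Iy+g_QG),\qquad y_j=\zeta(X_j)\xi_j,\qquad g_Q=\frac{(\zeta\mu_u)(x_Q)}{\mathbb E[\langle\chi G\rangle;\text{ regular}]}.$$
Put $f_Q=0$ on all other cells, and let $f=\sum_Qf_Q-\zeta\mu_u$. By construction, $\mathbb E\langle f_Q\rangle=(\zeta\mu_u)(x_Q)$.

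For fixed $L$, Poisson approximation of the binomial law applies. The dilated configurations in any two of these cells are within total variation $O(h)$ of independent Poisson processes with intensities $p(x_Q)$.

We have $\mathcal E(Iy+g_QG)=y^\top Ay+g_Q^2V$. Let $n\to\infty$ and then $L\to\infty$. Lemma B.1 and (9) give $g_Q=(\zeta\mu_up^q)(x_Q)/c_2+o(1)$ and
$$\mathbb E\,\mathcal E(f_Q)\le c_1\big[\zeta^2p^q(\varsigma_u+\theta\mu_u^2)\big](x_Q)+o(1),$$
uniformly over these cells. After multiplication by $h^{2r}$, the lower derivatives of $f$ and the smooth term $\zeta\mu_u$ are negligible. Therefore
$$\limsup_L\limsup_n\,h^{2r}\,\mathbb E\|(\varkappa-\Delta)^{r/2}f\|_{L^2}^2\le c_1F(u).\tag{12}$$

**Step 3: a small field with this divergence.** Keep $L$ fixed. The function $f$ is supported in a fixed cube $B_0$, and $\mathbb E\|f\|_{L^k}^k$ is bounded for every $k$.

The noise parts of the averages $\langle f_Q\rangle$ are uncorrelated, with bounded variance. Their remaining parts are bounded, with pairwise covariances $O(h)$. Chebyshev's inequality shows that $\int f\psi\to0$ in probability for every continuous $\psi$.

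Let $U=(\varkappa-\Delta)^{-1}f$. For $k>d$, the map $f\mapsto U$ is compact from $L^k(B_0)$ to $C_b^1(\mathbb R^d)$. Hence $\|U\|_{C_b^1}\to0$ in probability, and in every moment by the bounds on $f$. Plancherel gives $\|\nabla U\|_{\mathcal H^d}\le\|(\varkappa-\Delta)^{r/2}f\|_{L^2}$.

**Step 4: exact interpolation.** The field $u-\nabla U+\sum_j\tilde e_j\Phi_j$ satisfies all $n$ equations when
$$\tilde e_j=(1-\zeta(X_j))e_j+\big(1-\chi(X_j)\mathbf 1_{\rm regular}\big)\zeta(X_j)\xi_j+\big(\varkappa U(X_j)+b_j\cdot\nabla U(X_j)\big).$$
Here $\chi$ and regularity refer to the cell containing $X_j$. We bound the expected cost (11) of each term.

- The third term costs $o(1)$ as $n\to\infty$, by Step 3 and Hölder's inequality.
- The second term vanishes unless $X_j$ lies in a boundary layer or an irregular cell. The probability of this event, within the support of $\zeta$, tends to zero as $n\to\infty$ and then $L\to\infty$. By Hölder's inequality, so does the cost.
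- The first term costs at most $C\,\mathbb E[(1-\zeta(X_1))^2e_1^2]$, with $C$ independent of $\zeta$. This tends to zero as $\zeta\uparrow1$.

Combining these bounds with (12) by the triangle inequality proves the claim. □

### C.2 Lower bound

**Proposition C.2.** *Fix an open cube $B$. There are events of probability tending to one on which the following holds. For each $\epsilon>0$ and $g\in C_c^\infty(B)$, every $v\in\mathcal H^d$ with $\widehat R(v)\le n^{-\epsilon}$ satisfies*
$$h^{2r}\|v\|^2_{\mathcal H^d}\ge\int_B\big(c_1p^q\varsigma_v+2g\mu_v-c_2p^{-q}g^2\big)-o(1)\,J^2,\tag{13}$$
*where $J^2=1+\|v\|_{L^2(B)}^2+h^{2r}\|v\|^2_{\mathcal H^d}$. The $o(1)$ is deterministic and does not depend on $v$.*

*Proof.* **Step 1: two scales.** Partition $B$ into equal cubic blocks $D$, with centres $x_D$ and side $\ell\asymp h^{1-1/(2r+2)}$. Partition each block into cells with $L\asymp(\log n)^{8r}$. Below, $\Lambda$ denotes a power of $\log n$ that may change from line to line.

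In each dilated cell, retain a maximal $L^{-3}$-separated subset of the sample, chosen by a fixed rule from the locations in that cell. Define $A,w,V$ from the retained points. With probability tending to one, every retained set is regular, because a given subcube of side $c\log n$ is empty with probability at most $e^{-c'(\log n)^d}$.

Let $Z_j=(\Psi_j,-b_j)$, with conditional mean $m(X_j)$ and conditional covariance $\Sigma(X_j)$. By (1) and Gaussian tails, $\max_{X_j\in B}|Z_j|\le\Lambda$ with probability tending to one. In each cell, let $\Xi$ be the matrix with rows $Z_j-m(X_j)$ for the retained points.

**Step 2: averaging over blocks.** We claim that, with probability tending to one, all blocks satisfy
$$\operatorname*{avg}_{Q\subset D}\Xi^\top A\,\Xi=c_1(p^q\Sigma)(x_D)+o(1),\quad\operatorname*{avg}_{Q\subset D}\Xi^\top w=o(1),\quad\operatorname*{avg}_{Q\subset D}V=c_2p(x_D)^{-q}+o(1).\tag{14}$$

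Replace $n$ by a Poisson variable of mean $n$, and set the summands to zero when the retained set is irregular. The summands are then independent across cells, and each of their moments is bounded by a power of $\log n$. Given the locations, the first two have means $\sum_jA_{jj}\Sigma(X_j)$ and $0$.

Each dilated configuration is within total variation $O(L^d\ell)$ of a Poisson process of intensity $p(x_D)$. For that process, the thinning matters only when the full configuration is irregular, which has probability $O(L^{-2d})$. This event contributes $o(1)$, by the bound $V\le CL^{1/4}$ and the uniform integrability of $L^{-d}\sum_jW_j$. Lemma B.1 now identifies the means in (14).

Each block contains at least $n^c$ cells. By Rosenthal's moment inequality, its averages deviate from their means by more than $1/\log n$ with probability $O(n^{-k})$, for every $k$. We take a union bound over blocks and condition on the sample size being exactly $n$, which costs a factor $O(\sqrt n)$. This proves (14).

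**Step 3: freezing the field.** Let $\bar v$ be the block average of $v$. The interpolation inequality on $B$ gives $h^{ir/(r+1)}\|\nabla^iv\|_{L^2(B)}\le CJ$ for $i\le r+1$. The Sobolev–Poincaré inequality on each block then gives
$$\sum_D|D|\sup_D|v-\bar v|^2\le C\sum_{i=1}^{r+1}\ell^{2i}\|\nabla^iv\|^2_{L^2(B)}\le Ch^{1/(r+1)}J^2.\tag{15}$$

On $D$, put $a=(1,\bar v)$ and $f=\nabla\cdot v-a\cdot m(x_D)$. The values of $f$ at the retained points of a cell form the vector $\Xi a+z_Q$, where $z_Q$ has entries
$$(S_j^cv-\Psi_j)-b_j\cdot(v(X_j)-\bar v)+a\cdot(m(X_j)-m(x_D)).$$
Each cell retains at most $\Lambda$ points and has volume at most $\Lambda/n$. By (15),
$$\sum_Q|Q||z_Q|^2\le\Lambda\big(n^{-\epsilon}+h^{1/(r+1)}+\ell^2\big)J^2.\tag{16}$$

**Step 4: summing over cells.** Plancherel gives $h^{2r}\|v\|^2_{\mathcal H^d}\ge\sum_Q|Q|\mathcal E(f)$. Apply (10) in each cell, with $y=\Xi a+z_Q$ and multiplier $g(x_D)$, and drop the nonnegative term $z_Q^\top Az_Q$. The other terms containing $z_Q$ total at most $C\Lambda\sum_Q|Q||a||z_Q|$, which is $o(1)J^2$ by (16). Using (14), we obtain
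$$h^{2r}\|v\|^2_{\mathcal H^d}\ge\sum_D\int_D\Big(c_1a^\top(p^q\Sigma)(x_D)a+2g(x_D)f-c_2(p^{-q}g^2)(x_D)\Big)-o(1)J^2 .$$

Now replace $x_D$ by $x$ and $\bar v$ by $v$. By (15), which also bounds $\ell\|\nabla v\|_{L^2(B)}$, this costs $o(1)J^2$. Since $(1,v)^\top\Sigma(1,v)=\varsigma_v$ and $\nabla\cdot v-(1,v)\cdot m=\mu_v$, we arrive at (13). □

### C.3 Convergence

Every subsequence has a further subsequence along which, almost surely, the events of Proposition C.2 eventually hold for each cube $(-k,k)^d$. Fix such an outcome. Suppose that, along any part of this subsequence, fields $v_n$ satisfy $\widehat R(v_n)\le n^{-\epsilon}$ and $h^{2r}\|v_n\|^2_{\mathcal H^d}\to M<\infty$.

Since $\Gamma$ is locally uniformly positive definite, (13) with $g=0$ bounds $v_n$ in $L^2_{\rm loc}$. Pass to a weak limit $v$. Then $\mu_{v_n}\to\mu_v$ in distributions, and
$$\int_Bp^q\varsigma_{v_n}=\int_Bp^q\varsigma_v+\int_Bp^q(v_n-v)^\top\Gamma(v_n-v)+o(1).$$
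Take the limit in (13), then the supremum over $g$, and then let $B\uparrow\mathbb R^d$. This shows that $\mu_v\in L^2_{\rm loc}$ and that, for every cube $B'$,
$$M\ge c_1F(v)+c_1\limsup_n\int_{B'}p^q(v_n-v)^\top\Gamma(v_n-v).\tag{17}$$

Applied to $\hat v_{n,0}$, (17) gives $\liminf M_n\ge c_1F(v^\circ)$. The negative part of $M_n-c_1F(v^\circ)$ is bounded and thus tends to zero in mean. Proposition C.1 then gives $M_n\to c_1F(v^\circ)$ in mean.

Refine the subsequence so that this convergence is almost sure. Let $v_n=\hat v_{n,\lambda_n}$ for any $\lambda_n\in[0,n^{-q'}]$, which may depend on the outcome. Comparing with $\hat v_{n,0}$ in (2) gives
$$h^{2r}\|v_n\|^2_{\mathcal H^d}\le M_n,\qquad\widehat R(v_n)\le n^{q-q'}M_n .$$
Hence (17) applies with $M\le c_1F(v^\circ)$. It forces every weak limit to equal $v^\circ$ and the convergence to be strong in $L^2_{\rm loc}$. Since the $\lambda_n$ and the original subsequence were arbitrary, the theorem follows. □

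## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

**Step 1: the source.** Let $p_1$ and $\Gamma_1$ be the one-dimensional versions of $p$ and $\Gamma$. The function $\log p_1$ is a concave quadratic plus the cumulant generating function of a bounded variable. The third and fourth cumulants of a bounded variable are at most a constant times its variance. Hence $|\Gamma_1'|+|\Gamma_1''|\le C\Gamma_1$. In particular $\Gamma_1\ge ce^{-C|x|}$, and Assumption 3.2 holds.

Let $v^\dagger=\Gamma^{-1}\operatorname{Cov}(b,\Psi\mid X)$ be the pointwise minimiser of $\varsigma_v$. The coordinates of $b$ are conditionally independent, with third cumulants $\Gamma_1'(x_i)$. So (1) gives
$$v_i^\dagger-v_i^\star=-(1+\alpha)\big(\log(p_1\Gamma_1)\big)'(x_i).$$
Consequently,
$$\mu^\dagger:=\mu_{v^\dagger}=\sum_i\psi(x_i),\qquad\psi=-(1+\alpha)\,\frac{\big(p_1\,(\log(p_1\Gamma_1))'\big)'}{p_1}.$$
The function $\psi$ grows at most quadratically and is centred under $p_1$. It is not identically zero. Otherwise $p_1(\log(p_1\Gamma_1))'$ would be constant, hence zero by its decay, and the positive integrable function $p_1\Gamma_1$ would be constant. Thus $\|\mu^\dagger\|_{L^2(\pi_t)}=C\sqrt d$.

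**Step 2: a resolvent formula.** Put $\phi=p^{q-1}\mu_{v^\circ}$. The Euler–Lagrange equation of (5) is
$$\theta\nabla\phi=p^{q-1}\Gamma(v^\circ-v^\dagger).$$
Since $F(v^\circ)<\infty$, the function $\phi$ has finite energy. The identity $p(\mu_{v^\circ}-\mu^\dagger)=\nabla\cdot(p(v^\circ-v^\dagger))$ becomes
$$\phi-\theta\mathcal L\phi=p^{q-1}\mu^\dagger.\tag{18}$$

Let $P_s$ be the symmetric semigroup on $L^2(p^{2-q})$ generated by the Friedrichs extension of $\mathcal L$. It is the $d$-fold tensor power of its one-dimensional version. It is conservative, by Lemma A.1 applied to $1-(1-\theta\mathcal L)^{-1}1$. The same lemma identifies the solution of (18):
$$\phi=\int_0^\infty e^{-s}P_{\theta s}(p^{q-1}\mu^\dagger)\,\mathrm ds .\tag{19}$$
Let $Z_s$ be the associated diffusion, started from $\pi_t$. Its coordinates are independent. By symmetry and Cauchy–Schwarz, every set $\mathcal T$ satisfies
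$$\int_{\mathcal T}|\mu_{v^\circ}|\,\mathrm d\pi_t\le\int_0^\infty e^{-s}\,\mathbb E\big[|\mu^\dagger(Z_0)|;Z_{\theta s}\in\mathcal T\big]\mathrm ds\le C\sqrt d\int_0^\infty e^{-s}\,\mathbb P(Z_{\theta s}\in\mathcal T)^{1/2}\mathrm ds.\tag{20}$$

**Step 3: leaving the typical set.** The function $\varphi=p_1^{q-1}$ is bounded uniformly in $q$. Consider
$$D(s)=\mathbb E\varphi(Z_0^1)-\mathbb E\varphi(Z_s^1)=\big(\varphi,(1-P_s)\varphi\big)_{L^2(p_1^{2-q})}.$$
By the spectral theorem, $D$ is increasing and concave, with $D(0)=0$. Since $1-e^{-z}\ge z/(1+z)$,
$$D(1)\ge\inf_f\int p_1^{2-q}\big((\varphi-f)^2+f'^2/\Gamma_1\big).$$
Restrict this integral to a bounded interval on which $p_1$ is not constant, and apply the Poincaré inequality there. This gives $D(1)\ge c>0$, uniformly for $q\in[6/5,3/2]$. By (6), $D(\theta s)\ge c\min(s,1)$.

Let $\mathcal T=\{x:\sum_i\varphi(x_i)\ge d\,\mathbb E\varphi(Z_0^1)-K\sqrt d\}$. Hoeffding's inequality gives
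$$\pi_t(\mathcal T^c)\le e^{-cK^2},\qquad\mathbb P(Z_{\theta s}\in\mathcal T)\le\exp\Big(-c\big(c\sqrt d\min(s,1)-K\big)_+^2\Big).$$
The second bound is nonincreasing in $s$. The last integral in (20) is therefore at most twice the integral of its square root over $[0,1]$, which is at most $C(1+K)/\sqrt d$. Taking $K^2=\log(1/\eta)/c$ proves (a).

**Step 4: the risk minimiser.** For $q=\theta=1$, (19) gives $\mu_{v^c}=\sum_i\psi^c(x_i)$, where $\psi^c=(1-\mathcal L)^{-1}\psi$ in one dimension. This function is centred, square-integrable and nonzero. By the central limit theorem, $\pi_t(|\mu_{v^c}|\ge4c\sqrt d)\ge3/4$ for some $c>0$ and all large $d$. Any set of mass at least $1/2$ meets this event in mass at least $1/4$, which proves (b). □

### D.2 Proof of Theorem 4.2

**Step 1: radial reduction.** At each time, $\pi_t=\mathcal N(0,\tau I)$ and $\Gamma=\gamma I$, where $\gamma=\sigma^{-2}-\tau^{-1}$. Also $v^\dagger=-x+2(1+\alpha)x/\tau$. By uniqueness and orthogonal invariance,
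$$v^\circ(x)=-x+(1+\alpha)\big(1+\delta(R)\big)x/\tau,\qquad R=|x|^2/\tau .$$
Put $\mathcal D\delta=2R\delta'+(d-R)\delta$, $\kappa=\gamma\tau/\theta$, and $\mathrm dm=R^{d/2-1}e^{-qR/2}\,\mathrm dR$. Up to additive and positive multiplicative constants, $F$ equals
$$\int\big(\kappa R(\delta-1)^2+(\mathcal D\delta)^2\big)\,\mathrm dm.$$
Every function in $H^1_{\rm loc}(0,\infty)$ that makes this integral finite is admissible, because the origin has zero $H^1$-capacity. For all admissible $\eta$,
$$\int\big(\kappa R(\delta-1)\eta+\mathcal D\delta\,\mathcal D\eta\big)\mathrm dm=0,\qquad\int\mathcal D\eta\,\mathrm dm=(q-1)\int R\eta\,\mathrm dm.\tag{21}$$
The first identity is the Euler–Lagrange equation. The second is $\int p^qSu=-(q-1)\int p^q\nabla\log p\cdot u$, extended from $C_c^\infty$ by Lemma A.2.

**Step 2: a barrier.** Taking $\eta=\min(\delta,0)$ in (21) shows that $\delta\ge0$.

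Let $H$ be the $\chi_d^2$ distribution function, so that $(2RH')'=(d-R)H'$. The function
$$\bar\delta=\frac\kappa{q-1}\,\frac{H}{2RH'}$$
satisfies $\mathcal D\bar\delta=\kappa/(q-1)$. Take $\eta=(\delta-\bar\delta)_+$. It is admissible, since $0\le\eta\le\delta$ and $\mathcal D\eta=(\mathcal D\delta-\frac{\kappa}{q-1})\mathbf 1_{\eta>0}$. The two identities in (21) combine to give
$$\int\big(\kappa R\delta\eta+(\mathcal D\eta)^2\big)\mathrm dm=0.$$
Hence $\delta\le\bar\delta$. Since $2RH'(R)=\int_0^R(d-z)H'(z)\,\mathrm dz\ge(d-R)H(R)$, we conclude that
$$\delta\ge0,\qquad(d-R)\,\delta(R)\le\frac{\gamma\tau}{\theta(q-1)}.\tag{22}$$

**Step 3: the dynamics.** The minimiser $\delta$ depends continuously on $\kappa$ in the energy norm. Interior elliptic estimates for (18) then make $v_t^\circ(x)$ jointly continuous and locally Lipschitz in $x$, uniformly on compact time intervals. Since $\delta\ge0$, we have $-x\cdot v_t^\circ(x)\le|x|^2$. Thus (3) has a unique non-explosive solution, and its law is orthogonally invariant.

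As $d\ge3$, the solution almost surely avoids the origin. Put $\varrho=|Y_s|/\sqrt{\tau_{T-s}}$. Using $\partial_t\tau_t=2-2\tau_t$, Itô's formula gives
$$\mathrm d\varrho=\frac1\tau\Big[\alpha\Big(\frac{d-1}\varrho-\varrho\Big)-(1+\alpha)\delta\varrho\Big]\mathrm ds+\sqrt{2\alpha/\tau}\,\mathrm d\tilde B_s ,$$
where $\tilde B$ is a scalar Brownian motion. Let $\varrho_0=\sqrt{d-1}$ and $E=(\varrho-\varrho_0)^2$. We have
$$(\varrho-\varrho_0)\Big(\varrho-\frac{d-1}\varrho\Big)\ge E,\qquad2\varrho(\varrho_0-\varrho)\le d-\varrho^2.\tag{23}$$
By (22) and (23), the drift of $E$ is at most
$$\frac{2\alpha}\tau(1-E)+\frac{(1+\alpha)\gamma}{\theta(q-1)}.$$

Under the $\chi_d$ law, integration by parts shows that the first expression in (23) has mean one. Hence $\mathbb EE\le1$ under that law, and in particular at $s=0$. Moreover, $\partial_t\log(\tau_t/\sigma_t^2)=-2\gamma$. Localisation and Grönwall's inequality give
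$$\mathbb EE_{T-t}\le1+\frac{1+\alpha}{2\theta(q-1)}\log\frac{\tau_t}{\sigma_t^2}.$$
Coupling $\rho_t^\circ$ and $\pi_t$ with a common direction gives $W_2^2\le2\tau_t(\mathbb EE_{T-t}+1)$. Together with (6), this proves the first bound.

**Step 4: the risk minimiser.** For $q=\theta=1$, integration by parts gives $\int(d-R)\mathcal D\eta\,\mathrm dm=2\int R\eta\,\mathrm dm$. The Euler–Lagrange equation is therefore solved by the constant $\delta=\kappa/(\kappa+2)>0$, which does not depend on $d$.

The dynamics are linear, and $Y_s\sim\mathcal N(0,\tau_{T-s}y_sI)$ with
$$y'=\frac2\tau\big(\alpha(1-y)-(1+\alpha)\delta y\big),\qquad y_0=1 .$$
Since $y'<0$ whenever $y=1$, we have $y_{T-t}<1$. This number does not depend on $d$, and $W_2^2(\rho_t^c,\pi_t)=d\,\tau_t(1-\sqrt{y_{T-t}})^2$. □
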